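# The Sample Value of a Bounded Prior in Information Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bounded-prior information privacy limits the posterior-to-prior ratio of a record, for every prior in a known range. For one record, its budget is within a factor of two of local differential privacy. We study the same guarantee for a release computed from $n$ i.i.d. records, and ask how many records differential privacy (DP) needs to do the same job.**

We give three answers, for a fixed budget $\epsilon\le 1$ and a small fixed error. First, if the prior knowledge consists of intervals for $K\ge1$ linear statistics, DP can simulate every such mechanism from $O(n^2+nK\log(2nK))$ records. When $n$ exceeds a constant multiple of $\log K\log\log K$, some task needs $\Omega(nK/\log^4K)$ records, so the bound is tight up to logarithms if also $n\le K$. Second, if all admissible priors are at most a constant multiple of one of them and $n\ge2$ is fixed, the worst-case cost is logarithmic in the alphabet size. Third, even with no prior knowledge, pure DP can need $\Omega(n^{7/6})$ records. The lower bounds use specially constructed tasks.

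## I. Introduction

Differential privacy (DP) [2] protects a record from an adversary who may know everything else. Context-aware notions, such as information privacy [3], use knowledge of the data distribution in the hope of better utility. Since that knowledge is rarely exact, Jiang, Li and Tandon [1] introduced bounded-prior local information privacy (BP-LIP), which must hold for all priors in a given range. They showed that $\epsilon$-BP-LIP lies between $\epsilon$-local DP and $2\epsilon$-local DP, and equals the former when every prior is allowed. Later work treats larger alphabets [4] and one-sided guarantees [5].

For one record, then, context buys at most a factor of two in the budget. For several records, less is known. Protection under all independent, *not necessarily identical*, priors is equivalent to DP [6], [7]. Under restricted priors, certain queries can be answered without noise [8], [9], and the Laplace mechanism has sharper privacy bounds [10]. Less noise need not mean fewer records, however: at constant $\epsilon$, the noise on a single count is already below its sampling error. We know of no earlier result that determines how many records a bounded prior can save over the *best* DP algorithm.

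The following example shows that a second record changes the picture.

**Example 1.** *A record is a pair $(u,c)\in\mathbb F_2^d\times\mathbb F_2$. It is known only that each value has probability in $[0,2^{-d}]$, at most twice its uniform probability. Given two independent records, release $X_1+X_2$ with probability $\theta=\tanh(\epsilon/2)$, and a uniform value otherwise. With or without conditioning on one record, each output has between $1-\theta$ and $1+\theta$ times its uniform probability. The posterior of either record is therefore within a factor $e^{\epsilon}$ of its prior.*

*Suppose now that $u$ is uniform and $c=\langle\kappa,u\rangle$ for an unknown $\kappa$. The task is to publish a pair $(z,\langle\kappa,z\rangle)$ with $z\neq0$. The mechanism succeeds with probability $(1-2^{-d})(1+\theta)/2$. Theorem 3 shows that DP needs $\Omega(d)$ records to match this.*

That a sum can hide each summand is familiar [8], [11]. Our concern is how far such effects can go. This paper makes three contributions.

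(1) For intervals on $K$ statistics, one preprocessing map turns every bounded-prior mechanism into a DP mechanism, using $\tilde O(n(n+K))$ records. This is optimal up to logarithms for $\log K\log\log K\lesssim n\le K$. The advantage of context can thus be nearly exponential: $n$ records against $2^{\Omega(n/\log n)}$.

(2) If the whole prior is known up to a constant factor and $n$ is fixed, the logarithmic gap of Example 1 is the largest possible.

(3) The equivalence of worst-case priors and pure DP, proved in [1] for one record, fails polynomially in sample size for $n$ i.i.d. records.

Several tools are borrowed. Theorem 1 uses a variant of empirical likelihood [13] and the volume argument for universal portfolios [14]; a similar combination appears in [15]. The lower bounds use secret sharing [16], random extractors [17], tracing [18] and packing [19]. Theorem 3 adapts the matrix method for two-query locally decodable codes [20] and the random candidate sets of [21].

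## II. Privacy Definitions

The record alphabet $\mathbb D$ and all output sets are finite, $|\mathbb D|\ge2$, and $0<\epsilon\le1$. We write $\mathrm{TV}$ for total variation distance.

**Differential Privacy:** Two datasets are neighbors if they differ in one record.

**Definition 1.** *An algorithm $\mathcal A$ on $\mathbb D^N$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$. If $\delta=0$, it is pure $\epsilon$-DP.*

**Bounded-Prior Information Privacy:** Let $\mathcal M$ be a mechanism on $\mathbb D^n$. Let $q_P$ be its output law on i.i.d. records from $P$, and $q_P^{i,x}$ its output law when record $i$ is instead set to $x$. Let $R$ be a nonempty closed convex set of priors.

**Definition 2.** *$\mathcal M$ is $\epsilon$-BP-IP for $R$ if, for all $P\in R$, all $i,y$, and all $x$ with $P(x)>0$,*
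$$e^{-\epsilon}q_P(y)\le q_P^{i,x}(y)\le e^{\epsilon}q_P(y).\tag{1}$$
*If $R$ contains every distribution, $\mathcal M$ is $\epsilon$-worst-case information private ($\epsilon$-WC-IP).*

By Bayes' rule, (1) bounds the posterior-to-prior ratio of each record. For $n=1$ it is the definition in [1]. Pure $\epsilon$-DP implies (1) for every $R$.

We say that $R$ is *given by $K$ statistics* if, for some functions $\phi_k:\mathbb D\to\mathbb R$,
$$R=\{P:\ a_k\le E_P[\phi_k]\le b_k,\ k=1,\dots,K\}.$$
The intervals of [1] correspond to indicators of single values. The worst case is $K=0$.

**Lemma 1.** *If $\mathcal M$ is $\epsilon$-BP-IP for $R$, then for all $P,P'\in R$ and all $y$,*
$$q_{P'}(y)\le \exp\big(3\epsilon n\,\mathrm{TV}(P,P')\big)\,q_P(y).$$

*Proof.* Put $P_t=(1-t)P+tP'$ and $u(t)=q_{P_t}(y)$. For $0<t<1$, every $x$ with $P(x)\ne P'(x)$ has $P_t(x)>0$. Hence
$$u'(t)=\sum_{i,x}(P'(x)-P(x))\,q_{P_t}^{i,x}(y)\le n\,\mathrm{TV}(P,P')(e^\epsilon-e^{-\epsilon})\,u(t).$$
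Integrate, and use $e^\epsilon-e^{-\epsilon}\le3\epsilon$. □

**Lemma 2.** *Suppose a mechanism satisfies $q_P^{i,x}\le Cq_P$ for all $P\in R$ and all $i,x$. Run it on one of $G\ge2C/\epsilon$ disjoint groups of records, chosen uniformly and secretly. The result is $\epsilon$-BP-IP for $R$, and has the same laws $q_P$.*

*Proof.* Fixing one record affects only one group. The ratio in (1) therefore lies in $[1-1/G,\,1+C/G]\subseteq[e^{-\epsilon},e^\epsilon]$. □

## III. Privacy-Preserving Data Release Model

### A. System and Threat Model

One party holds $n$ i.i.d. records from an unknown population $P\in R$ and publishes one output. The party may be a user with several observations, or a trusted collector. The adversary knows the mechanism and may know $P$ exactly, but has not seen the other records. Our separating mechanisms are not claimed to resist an adversary who has seen them.

### B. Problem Formulation

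**Utility:** A *task* specifies some populations in $R$ and a set of correct outputs for each. The success probability of an algorithm is its minimum over these populations. A task is *single-answer* if each population has exactly one correct output.

**Simulation:** An algorithm $\mathcal A$ on $N$ records *$\alpha$-simulates* $\mathcal M$ if, for every $P\in R$, its output law on $P^N$ is within $\alpha$ of $q_P$ in total variation. This follows the accuracy criterion of private sampling [12]. A simulator loses at most $\alpha$ in success probability on every task. It must be DP on all datasets, including those that do not resemble any member of $R$.

### C. Main Results

**Theorem 1.** *Let $R$ be given by $K\ge0$ statistics, let $0<\alpha<1$, and suppose*
$$N\ge 2400\,\alpha^{-2}\,n\,\big(n+K\ln(N+1)\big).\tag{2}$$
*There is a map $S\mapsto\hat P_S$ from $\mathbb D^N$ to $R$, depending only on $R,n,N$, with the following property. For every $\epsilon$-BP-IP mechanism $\mathcal M$ on $n$ records, running $\mathcal M$ on $n$ i.i.d. draws from $\hat P_S$ is pure $\epsilon$-DP and $\alpha$-simulates $\mathcal M$.*

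The empirical distribution $P_S$ need not lie in $R$, and $\mathcal M$ promises nothing outside $R$. We therefore move $P_S$ into $R$, in a way that is stable whatever the geometry of $R$.

*Proof.* **Construction.** For $S=(x_1,\dots,x_N)$, a *repair* is a pair $w\in[0,2]^N$, $r\in[0,\infty)^{\mathbb D}$ such that
$$Q=\frac1N\sum_i w_i\mathbf 1_{x_i}+r\in R.$$
Its cost is
$$\Phi(w,r)=\frac1N\sum_i(w_i-1)^2+\|r\|_1.$$
Fix $P_0\in R$. The repairs form a compact convex set, which contains $(0,P_0)$. Let $F(S)$ be the least cost, and let $Q_S$ come from a fixed minimizer. With $\tau=1/(40n)$, define
$$\gamma_S=\min\{1,\max\{0,\,2-F(S)/\tau\}\},\qquad \hat P_S=\gamma_SQ_S+(1-\gamma_S)P_0 .$$

**Privacy.** Let $S,S'$ differ in record $k$, with minimizers $(w,r)$ and $(w',r')$. In the first, set $w_k$ to zero and add $(w_k/N)\mathbf 1_{x_k}$ to $r$. This gives a repair $(\tilde w,\tilde r)$ of $S'$ that still represents $Q_S$ and costs at most $F(S)+3/N$. By symmetry, $|F(S)-F(S')|\le3/N$.

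Since $\Phi$ is quadratic, first-order optimality at $(w',r')$ gives
$$\tfrac1N\|\tilde w-w'\|_2^2\le\Phi(\tilde w,\tilde r)-F(S')\le 6/N .$$
If $\gamma_S$ and $\gamma_{S'}$ are both positive, then $\|r\|_1,\|r'\|_1\le2\tau$. By Cauchy–Schwarz and $N\ge2400n^2$,
$$\|Q_S-Q_{S'}\|_1\le\sqrt{6/N}+4\tau+2/N\le\frac1{6n}.$$
In every case, therefore,
$$\mathrm{TV}(\hat P_S,\hat P_{S'})\le|\gamma_S-\gamma_{S'}|+\min(\gamma_S,\gamma_{S'})\,\mathrm{TV}(Q_S,Q_{S'})\le\frac1{20n}+\frac1{12n}<\frac1{3n}.$$
Lemma 1 now gives $\epsilon$-DP.

**Expected cost.** Let $S\sim P^N$ with $P\in R$. We claim that
$$E[F(S)]\le 4\big(1+K\ln(N+1)\big)/N.\tag{3}$$
Let $\mathcal L=\operatorname{span}(1,\phi_1,\dots,\phi_K)$. Requiring $Q$ and $P$ to have equal integrals on $\mathcal L$ can only increase the least cost. This restricted problem is a feasible convex quadratic program with linear constraints, so strong duality gives
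$$F(S)\le\sup_{f\in\mathcal L,\ f\ge-1}\Big\{\frac1N\sum_i\rho(f(x_i))-E_P[f]\Big\},\qquad \rho(t)=\min_{0\le w\le2}\{(w-1)^2+wt\}.$$
The condition $f\ge-1$ comes from minimizing over $r$.

We have $\rho(t)=t-t^2/4$ on $[-1,2]$ and $\rho(t)=1$ for $t\ge2$. Thus $\rho(t)\le4\ln(1+t/4)$ for $t\ge-1$. Also $E_P[f]\ge4\ln(1+E_P[f]/4)$. Substituting $g=(4+f)/(4+E_P[f])$ yields
$$F(S)\le\frac4N\ln\max_{g\in\mathcal G}\Pi(g),\qquad\Pi(g)=\prod_ig(x_i).$$
Here $\mathcal G$ consists of those restrictions of members of $\mathcal L$ to the support of $P$ that are nonnegative and have mean one. It is compact and convex, of dimension at most $K$.

Let $g^*$ maximize $\Pi$. On the set $\frac N{N+1}g^*+\frac1{N+1}\mathcal G$ we have $\Pi\ge\Pi(g^*)/e$, and this set has relative volume at least $(N+1)^{-K}$. So $\Pi(g^*)$ is at most $e(N+1)^K$ times the average of $\Pi$ over $\mathcal G$. That average has expectation one. Jensen's inequality gives (3).

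**Accuracy.** The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is subadditive, so
$$\sum_x\Big(\sqrt{Q_S(x)}-\sqrt{P_S(x)}\Big)^2\le\frac1N\sum_i(\sqrt{w_i}-1)^2+\|r\|_1\le F(S).$$
The Hellinger bound for products gives $\mathrm{TV}(Q_S^n,P_S^n)\le\sqrt{nF(S)}$. Drawing $n$ records from $P_S$ gives exactly $P^n$, conditional on no index being repeated. Finally, $\hat P_S=Q_S$ unless $F(S)>\tau$. By Markov's and Jensen's inequalities, the simulation error is at most
$$40n\,E[F]+\sqrt{n\,E[F]}+\frac{n^2}{2N}.$$
By (2) and (3), $nE[F]\le\alpha^2/600$, so the error is at most $\alpha$. □

The term $nK$ is necessary, even if the DP algorithm is designed for a single task and may use $\delta>0$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds whenever $K\ge C$ and $n\ge C\epsilon^{-1}\log K\log\log K$. There are an alphabet, a set $R$ given by intervals for the probabilities of $K$ disjoint events, and a task such that:*

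*(a) an $\epsilon$-BP-IP mechanism on $n$ records succeeds with probability at least $0.9$;*

*(b) every $(1,\delta)$-DP algorithm on $N\le c\,\epsilon nK/\log^4K$ records, with $\delta\le1/(100N)$, succeeds with probability at most $0.6$.*

*Proof.* See Appendix A. □

For fixed $\epsilon$, and $n\le K$ in this range, Theorems 1 and 2 match up to a factor $O(\log^5K)$. In the worst case, each known statistic is worth about one more copy of the dataset.

When every value has its own interval, as in [1], we have $K=|\mathbb D|$. If these intervals determine the prior up to a constant factor and $n$ is fixed, exponentially fewer records suffice.

**Theorem 3.** *(a) Suppose $R$ contains a prior $\pi$ of full support with $P\le B\pi$ for all $P\in R$. Put*
$$\Gamma=\max_{P\in R}\Big(\sum_xP(x)^2/\pi(x)\Big)^{n-1}\le B^{n-1}.$$
*For $0<\alpha<1$, every $\epsilon$-BP-IP mechanism on $n$ records is $\alpha$-simulated by a pure $\epsilon$-DP algorithm with*
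$$N=O\big(B^2\,\Gamma^{3/2}n^4\epsilon^{-1}\alpha^{-3}\log(|\mathbb D|/\alpha)\big).$$

*(b) On the task of Example 1, a $(1,\delta)$-DP algorithm on $N$ records succeeds with probability at most $\frac12+N(e\,2^{N-1-d}+\delta)$. Hence the order $\log|\mathbb D|$ in (a) is optimal for fixed $n\ge2$, $B\ge2$, $\epsilon$ and $\alpha\le\theta/4$.*

*Proof.* (a) Discard outputs with $q_\pi(y)=0$; they never occur. For $T\in\mathbb D^{n-1}$, define
$$A_{i,x}[y,T]=\Pr[Y=y\mid X_i=x,\ X_{-i}=T]\sqrt{\pi^{n-1}(T)/q_\pi(y)}.$$
For any functions $g$ and $f$,
$$\big\langle g\sqrt{q_\pi},\ A_{i,x}\,(f\sqrt{\pi^{n-1}})\big\rangle=E_\pi[g(Y)f(X_{-i})\mid X_i=x].\tag{4}$$
By Cauchy–Schwarz and (1), the operator norm satisfies $\|A_{i,x}\|\le e^{\epsilon/2}<2$. Let $A_x$ be block diagonal with blocks $A_{1,x},\dots,A_{n,x}$, and put $A(P)=\sum_xP(x)A_x$.

Given $P,P'\in R$, change the law of one record at a time from $P$ to $P'$. At step $i$, apply (4) with $|g|\le1$ and with $f$ the density of the other records relative to $\pi^{n-1}$. Since $E_\pi[f^2]\le\Gamma$,
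$$\mathrm{TV}(q_P,q_{P'})\le\tfrac n2\sqrt\Gamma\,\|A(P)-A(P')\|.\tag{5}$$
It therefore suffices to estimate $A(P)$ privately.

The matrices $A_x$ have $n|\mathbb D|^n$ columns in total. Restricting to their span, we may assume both dimensions are at most $n|\mathbb D|^n$. We use a consequence of the matrix Bernstein inequality [22, Thm. 1.6]. For $m$ i.i.d. $d_1\times d_2$ matrices of norm at most $\Lambda$, and $\eta\le\Lambda$, the average is farther than $\eta$ from its mean with probability at most $(d_1+d_2)e^{-m\eta^2/(10\Lambda^2)}$. Set
$$\eta=\frac{\alpha}{16n\sqrt\Gamma},\qquad m=\Big\lceil\frac{40B^2}{\eta^2}\ln\frac{8n|\mathbb D|^n}{\alpha}\Big\rceil,\qquad N=\Big\lceil\frac{16m}{\epsilon\eta}\Big\rceil.$$

Draw $z_1,\dots,z_m$ from $\pi$, independently of the data. For $J\subseteq[m]$, put $A_J=\frac Bm\sum_{k\in J}A_{z_k}$. Select $\hat J$ with probability proportional to
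$$\exp\big(-\epsilon N\|A_J-A(P_S)\|/8\big).$$
The norm changes by at most $4/N$ between neighbors, so this exponential mechanism [23] is $\epsilon$-DP. Choose $\hat P\in R$ minimizing $\|A(\hat P)-A_{\hat J}\|$, and output a draw from $q_{\hat P}$.

Each of the following fails with probability at most $\alpha/4$:

1. $\|A(P_S)-A(P)\|\le\eta$.
2. Some $J$ has $\|A_J-A(P)\|\le\eta$. To see this, include each $k$ in $J$ independently with probability $P(z_k)/(B\pi(z_k))$, and take $\Lambda=2B$.
3. The selected norm is within $\eta$ of the minimum. Here the failure probability is at most $2^me^{-\epsilon N\eta/8}$.

When all three hold, $\|A_{\hat J}-A(P)\|\le4\eta$, so $\|A(\hat P)-A(P)\|\le8\eta$. By (5), $\mathrm{TV}(q_{\hat P},q_P)\le\alpha/4$. The total error is at most $\alpha$.

(b) Take $\kappa$ uniform, and let $(\hat z,\hat c)$ be the output. If $\hat z$ is outside the span of $u_1,\dots,u_N$, then $\hat c$ is correct with probability $1/2$. If $\hat z\ne0$ is inside it, then for some $i$,
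$$u_i\in\hat z+\operatorname{span}(u_k:k\ne i).$$
When record $i$ is replaced by a fixed value, the output is independent of $u_i$ given the other records, and this event has probability at most $2^{N-1-d}$. Apply DP and sum over $i$. For large $d$, a pure DP $\theta/4$-simulator must therefore use $N>d/2$ records. □

Finally, we remove all knowledge of the population, keeping only the assumption that the records are i.i.d.

**Theorem 4.** *Let $\epsilon n$ exceed a sufficiently large absolute constant.*

*(a) Some single-answer task is solved with probability $0.9$ by an $\epsilon$-WC-IP mechanism on $n$ records, while pure $1$-DP needs $\Omega((\epsilon n)^{7/6})$ records to reach probability $0.6$.*

*(b) Every single-answer task solved with probability $0.9$ by an $\epsilon$-WC-IP mechanism on $n$ records is solved with probability $2/3$ by a pure $1$-DP algorithm on $O(n^{3/2})$ records.*

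*Proof.* See Appendix B. □

## IV. Comparison

The table gives the worst-case number of records that pure DP needs for simulation, with $\epsilon$ and a small $\alpha$ fixed.

| Prior knowledge | Range of $n$ | Sufficient | Necessary |
|---|---|---|---|
| $K$ statistics | $\log K\log\log K\lesssim n\le K$ | $O(nK\log K)$ | $\Omega(nK/\log^4K)$ |
| $P\le B\pi$, $\pi\in R$, fixed $B\ge2$ | fixed $n\ge2$ | $O(\log\lvert\mathbb D\rvert)$ | $\Omega(\log\lvert\mathbb D\rvert)$ |
| none | large $n$ | $O(n^2)$ | $\Omega(n^{7/6})$ |

By contrast, four records always suffice when $n=1$. The mechanism is then $2\epsilon$-DP [1], and running it on a random one of four records is $\epsilon$-DP, because $(3+e^{2\epsilon})/4\le e^\epsilon$.

The table also holds for per-record pointwise maximal leakage [7], which keeps only the upper inequality in (1), when the target is $1$-DP. In that case Lemma 1 holds with $e$ in place of $3\epsilon$, and Theorem 3(a) uses only the upper inequality.

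## V. Conclusion

Once a release depends on several records, a bounded prior can be worth far more than a constant factor. For intervals on $K$ statistics, its worst-case value is $\tilde\Theta(nK)$ records when $\log K\log\log K\lesssim n\le K$.

Three questions remain. Our bounds do not match when $K$ is much smaller than $n$. We do not know whether the exponential dependence on $n$ in Theorem 3 is needed. Finally, Theorems 2 and 4(a) use artificial tasks with long records, of $K^{O(\log K)}$ and $e^{O(\sqrt n\log n)}$ bits respectively, and we do not know whether natural tasks show comparable gaps.

## Appendix A: Proof of Theorem 2

Any $j$ named records will reveal one entry of a large secret table. The prior ensures that the location of this entry says little about any one record. An observer who knows the rest of a small dataset, however, can trace a record from that location.

**Parameters.** Put
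$$j=\lceil\log_2K\rceil,\quad \lambda=\ln(100j),\quad \ell=\lfloor K/(2\lambda)\rfloor,\quad L=\lfloor K/(6j^2)\rfloor,$$
$$G=\lceil200/\epsilon\rceil,\quad m=\lfloor n/(Gj)\rfloor,\quad \beta=\lambda/m,\quad N_0=\lfloor L/(100\beta)\rfloor.$$
For large $C$, the hypotheses give $\beta\le1$, $(L+1)/\ell\le1/32$ and $N_0\ge c\,\epsilon nK/\log^4K$. A *random name* equals each $u\in[K]$ with probability $\beta/K$, and is blank otherwise.

**A hash function.** Let $|Z|=\ell^{j-3}$ and $h:[K]^j\to Z$. For $A\subseteq[K]$, put
$$\mathcal T(A,z)=h^{-1}(z)\cap\bigcup_{u\in[K]}(A\cup\{u\})^j.$$
Call $A$ *sparse* if $|\mathcal T(A,z)|\le2j$ for all $z$. Subsets of sparse sets are sparse. We claim that some $h$ has both of the following properties.

(H1) If one coordinate is fixed, and the others are independent and uniform on arbitrary sets of size $\ell$, each value of $h$ has probability at most $2/|Z|$.

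(H2) For every $N\le N_0$, the nonblank names among $N$ independent random names form a sparse set with probability at least $0.98$.

Choose $h$ uniformly at random. In each instance of (H1), the number of tuples mapped to a given value is binomial with mean $\ell^2$. It exceeds twice its mean with probability at most $e^{-\ell^2/3}$. There are at most $jK\,2^{jK}K^j=e^{O(K\log K)}$ instances, so (H1) holds with probability $1-o(1)$.

For a fixed $A$ with $|A|\le L$, the count $|\mathcal T(A,z)|$ is binomial with mean at most
$$K(L+1)^j/\ell^{j-3}\le K^4\,32^{-j}\le1/K.$$
It reaches $2j$ with probability at most $K^{-2j}$. So $A$ fails to be sparse with probability at most $K^{-j}$.

Now let $A$ come from $N_0$ random names. By Markov's inequality, $\Pr[|A|>L]\le0.01$. By Markov's inequality again, all but an $o(1)$ fraction of the functions $h$ satisfy $\Pr_A[|A|\le L,\ A\text{ not sparse}]\le0.01$. This gives (H2) for $N_0$, and hence for smaller $N$. Fix $h$ with both properties.

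**The task.** A record is either blank, or consists of a name $u\in[K]$ and a table of bits indexed by $[K]^j\times[j]$. Let
$$R=\{P:\ 0\le P(\text{name}=u)\le2\beta/K\text{ for all }u\in[K]\}.$$
Take any $g:Z\to\mathbb F_2$ and any bits $s_{\mathbf u,t}$ satisfying
$$\sum_{t=1}^js_{\mathbf u,t}=g(h(\mathbf u))\qquad\text{for all }\mathbf u\in[K]^j.\tag{6}$$
Let $x_u$ be the record with name $u$ whose entry $(\mathbf u,t)$ is $s_{\mathbf u,t}$ if $u_t=u$, and zero otherwise. The associated population draws a random name and returns $x_u$, or the blank record. It lies in $R$. The correct outputs are the pairs $(z,g(z))$ with $z$ in the image of $h$.

**Part (a).** A base mechanism takes $j$ blocks of $m$ records. With probability $1/20$, or if some block is entirely blank, it outputs a uniform element of $Z\times\mathbb F_2$. Otherwise it selects the first nonblank record of each block, obtaining names $\mathbf u=(u_1,\dots,u_j)$. It outputs $h(\mathbf u)$ together with the sum, over $t$, of entry $(\mathbf u,t)$ of the $t$-th selected record. By (6), it fails with probability at most $0.05+je^{-\lambda}=0.06$.

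Fix any $P\in R$, and set any one record to any value. The blocks remain independent. Every other block selects each name with probability at most $2m\beta/K\le1/\ell$. A subprobability vector with entries at most $1/\ell$ is dominated by a mixture of uniform laws on sets of size $\ell$. Hence (H1) gives
$$q_P^{i,x}(y)\le\frac2{|Z|}+\frac1{2|Z|},\qquad\text{while}\qquad q_P(y)\ge\frac1{40|Z|}.$$
The ratio is at most $100$. Lemma 2 gives an $\epsilon$-BP-IP mechanism on $Gjm\le n$ records. Any remaining records are ignored.

**Part (b).** Choose $g$ uniformly, and the shares uniformly subject to (6). Draw $N\le N_0$ records. Let $A$ be their set of names, and $A_{-i}$ the set obtained without record $i$. Let $(\hat z,\hat c)$ be the output. Call $z$ *covered* if $z\in h(A^j)$.

Condition on the names. If $z$ is not covered, every tuple in $h^{-1}(z)$ has a missing share, so the dataset is independent of $g(z)$. The success probability is therefore at most $\frac12+\Pr[\hat z\text{ is covered}]$.

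Let $E_i$ be the event that $A_{-i}$ is sparse and the name of record $i$ occurs in a tuple of $\mathcal T(A_{-i},\hat z)$. If $A$ is sparse and $\hat z$ is covered, some $E_i$ occurs.

Suppose instead that the algorithm is run with record $i$ blanked. The original name of that record is then independent of $(A_{-i},\hat z)$. When $A_{-i}$ is sparse, at most $2j^2$ names occur in $\mathcal T(A_{-i},\hat z)$. So in this experiment $E_i$ has probability at most $2j^2\beta/K$. By DP and (H2),
$$\Pr[\hat z\text{ is covered}]\le0.02+N\big(2ej^2\beta/K+\delta\big)\le0.04.$$
The average success probability is at most $0.54$, so some population has success probability at most $0.54$. □

## Appendix B: Proof of Theorem 4

**Part (a).** The answer will be decoded from rare triples of records, which DP cannot rely on. The difficulty is that, under an arbitrary prior, one record might complete a triple that would otherwise almost never occur. We use a chain of keys, in which each key certifies that the population itself supplies triples for the preceding key.

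**The task.** Let $m$ be large, $W=\lfloor m^{3/2}/2000\rfloor$ and $s=\lfloor c_0\sqrt m/2\rfloor$. Here $c_0$ is the absolute constant in Fact 1 below. Let $\mathbb F$ be the field with $2^s$ elements. Define vector spaces of *keys* by
$$\mathcal K_0=\mathbb F,\qquad\mathcal K_{t+1}=\mathcal K_t\times(\mathcal K_t^2)^W\quad(0\le t\le s).$$
A key $k'=(k,(r_b,r_b')_{b\in[W]})$ of level $t+1$ has *parent* $k$. Its ancestor of level zero is its *root*.

A record is a tuple $(b,v,\sigma_0,\dots,\sigma_s)$, with bucket $b\in[W]$, point $v\in\mathbb F\setminus\{0\}$ and shares $\sigma_t\in\mathcal K_t$. Its *address* is $(b,v)$. For keys of level zero, put $V(k)=\mathbb D$. For $k'$ as above, put
$$V(k')=\{x\in V(k):\ \sigma_t=k+vr_b+v^2r_b'\}.$$
The populations of the task are the uniform laws on $V(k)$, for $k\in\mathcal K_{s+1}$. The correct answer is the root of $k$.

A *triple* is three records with the same bucket and distinct points. Quadratic interpolation of their shares $\sigma_t$, evaluated at zero, *decodes* a key of level $t$. A triple inside $V(k')$, where $k'$ has level $t+1$, decodes the parent of $k'$.

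**The mechanism.** The base mechanism takes two blocks $S_1,S_2$ of $m$ records each. Define
$$\mathrm{pen}(k)=m-\#\{\text{distinct addresses among the records of }S_2\text{ in }V(k)\}.$$
One record changes this penalty by at most one. A parent's penalty is at most its child's.

With probability $1/20$, output a uniform element of $\mathbb F$. Otherwise:

1. Draw $t\in\{0,\dots,s\}$ with probability $w_t=2^t/(2^{s+1}-1)$. Draw $\xi$ from the exponential law with mean one.
2. Let $\mathcal C_t$ be the set of level-$t$ keys decoded from triples in $S_1$. Say that $k$ *passes* if $\mathrm{pen}(k)\le\xi$.
3. Output the root of the first passing key in $\mathcal C_t$, in a fixed order. If none passes, output a uniform element of $\mathbb F$.

**Three facts.** Fix an arbitrary prior $P$. Put $\mu=1/(20W)$. An address is *light* if its probability is at most $\mu$, and *heavy* otherwise. A key $k$ is *plausible* if the records in $V(k)$ with light addresses have total probability at least $0.9$. Parents of plausible keys are plausible.

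*Fact 1. A fixed implausible key passes with probability at most $2^{-c_0\sqrt m}$, even if one record is set arbitrarily.*

Either the complement of $V(k)$ or the heavy addresses have probability at least $0.05$. In the first case, the penalty is $\Omega(m)$ except with probability $e^{-\Omega(m)}$.

In the second case, the first half of $S_2$ contains at least $m/100$ records with heavy addresses, except with probability $e^{-\Omega(m)}$. If these have fewer than $m/200$ distinct addresses, the penalty is at least $m/200$. Otherwise their addresses have total probability at least $m\mu/200=\Omega(m^{-1/2})$. The second half then hits these addresses $\Omega(\sqrt m)$ times, except with probability $e^{-\Omega(\sqrt m)}$, and the penalty is at least the number of hits.

Setting one record changes the penalty by at most one, and $\Pr[\xi\ge a]=e^{-a}$ for $a\ge0$. The fact follows, with $c_0$ independent of $s$.

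*Fact 2. Plausible keys of the same positive level have the same parent. Hence all plausible keys of positive level have one root $y^*$.*

Suppose $k,k'$ have different parents. In each bucket their quadratics differ, so they agree on at most two points. The records in $V(k)\cap V(k')$ with light addresses thus have probability at most $2W\mu=0.1$. Plausibility of both keys would force at least $0.8$. For the second assertion, apply the first to ancestors of level one.

*Fact 3. If $k$ is plausible, an i.i.d. block $S_1$ contains a triple inside $V(k)$ with probability at least $0.99$.*

In each bucket, group the light addresses greedily so that each group has probability in $[\mu,2\mu)$ inside $V(k)$. Then arrange the groups in threes. Less than $5\mu$ is left over per bucket. The trios therefore cover probability at least $0.65$, and there are at least $W$ of them.

In a Poisson sample of mean size $m/2$, the groups are hit independently, each with probability at least $m\mu/4$. No trio is fully hit with probability at most $\exp(-m^3/(80^3W^2))<0.001$. The Poisson size exceeds $m$ with probability $e^{-\Omega(m)}$. This proves the fact.

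**Privacy.** Set record $i$ to $x$. For $t\ge1$, let $p_t$ be the probability that some plausible key in $\mathcal C_t$ passes under i.i.d. sampling. Let $p_t'$ be the same probability with the record set.

The two blocks are independent. By Fact 1, in either experiment some implausible key in $\mathcal C_t$ passes with probability at most $m^32^{-c_0\sqrt m}\le2^{-s}$. Also $w_0\le2^{-s}$, and $q_P(y)\ge2^{-s}/20$ for every $y$. If $y\ne y^*$, or if no plausible key of positive level exists, it follows that
$$q_P^{i,x}(y)\le3\cdot2^{-s}\le60\,q_P(y).$$
For $y^*$ we have
$$q_P^{i,x}(y^*)\le3\cdot2^{-s}+\sum_{t\ge1}w_tp_t',\qquad\sum_{t\ge1}w_tp_t\le\tfrac{20}{19}q_P(y^*)+2^{-s}\le22\,q_P(y^*).\tag{7}$$

If $i$ is in $S_2$, the least penalty among plausible candidates changes by at most one. Hence $p_t'\le e\,p_t$.

If $i$ is in $S_1$, let $t\ge2$. We may assume a plausible key of level $t$ exists, since otherwise $p_t'=0$. Let $k$ be the common parent given by Fact 2. Whenever a plausible key of level $t$ passes, so does $k$. By Fact 3, an i.i.d. block $S_1$ decodes $k$ with probability at least $0.99$, independently of $(S_2,\xi)$. Since $k$ is plausible,
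$$p_t'\le\Pr[k\text{ passes}]\le p_{t-1}/0.99.$$

Now $w_t=2w_{t-1}$ and $w_1\le2\cdot2^{-s}$. In both cases, therefore,
$$\sum_{t\ge1}w_tp_t'\le2\cdot2^{-s}+3\sum_{t\ge1}w_tp_t.$$
Together with (7), this gives $q_P^{i,x}\le166\,q_P$. Take $m=\lfloor n/(2\lceil332/\epsilon\rceil)\rfloor$. Lemma 2 yields an $\epsilon$-WC-IP mechanism on $n$ records.

**Utility.** For a population of the task, the defining key is plausible. By Fact 3, $S_1$ contains a triple with probability at least $0.99$, and every triple decodes an ancestor of that key. The addresses in $S_2$ are distinct with probability $1-o(1)$, in which case the penalty is zero. The success probability exceeds $0.9$.

**The DP lower bound.** Choose the defining key uniformly, and draw $N$ records. Let $D$ count the records that are not among the first two in their bucket. Then $E[D]\le N^3/(6W^2)$. Replace these records by a fixed value, obtaining $S'$.

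The dataset $S'$ is independent of the root. To see this, condition on the addresses and on the level-$t$ ancestor, which determines all shares below level $t$. The fresh coefficients $r_b,r_b'$ make the level-$t$ shares at the at most two distinct nonzero points of each bucket independent and uniform. Induction on $t$ gives the assertion.

An algorithm run on $S'$ thus finds the root with probability $2^{-s}$. By group privacy, a pure $1$-DP algorithm run on the original data succeeds with probability at most
$$\Pr[D>s/2]+e^{s/2}2^{-s}\le\frac{N^3}{3W^2s}+o(1).$$
Success probability $0.6$ forces $N^3\ge W^2s=\Omega(m^{7/2})$, that is, $N=\Omega((\epsilon n)^{7/6})$.

**Part (b).** Take a sample $S$ of size $N_1=\lceil6n^{3/2}\rceil$. Run $\mathcal M$ on $T=\lceil20\sqrt n\rceil$ further disjoint blocks of $n$ records, and let $\nu(y)$ count the runs that return $y$. Output $y$ with probability proportional to
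$$q_{P_S}(y)\,e^{\nu(y)/4}.$$
One record changes each weight by a factor at most $e^{1/2}$. For a record of $S$ this follows from Lemma 1, and any other record affects only one vote. The algorithm is therefore $1$-DP.

Let $y^*$ be the correct answer. Drawing $n$ records from $S$ repeats no index with probability at least $e^{-\sqrt n}$. Conditional on no repeat, the probability of returning $y^*$ has mean at least $0.9$ over $S$. So $q_{P_S}(y^*)\ge\frac12e^{-\sqrt n}$ with probability at least $0.8$. Also $\nu(y^*)\ge0.8T$ with probability $1-o(1)$.

On these events, $y^*$ has weight at least $\frac12e^{0.2T-\sqrt n}$, while all other outputs have total weight at most $e^{0.05T}$. The algorithm succeeds with probability at least $0.8-o(1)$, using $N_1+Tn=O(n^{3/2})$ records. □
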